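# A Shift-Free Privacy Proof for Safe-Zone Stream Monitoring

Claude

*Autonomous unpublished manuscript*

***Abstract*—A node in a distributed monitoring system can stay silent for as long as its data remain in a safe zone, but the silence itself carries information. Friedman, Sharfman, Keren and Schuster gave a randomized safe-zone algorithm that is ε-differentially private however long it runs, provided that every reported breach triggers a recovery, as their protocol prescribes. Their proof, like the standard proofs for the sparse vector technique, shifts the noise of one execution to imitate another, and then repairs the effect of the shift on the round that reports a breach.**

We prove the same theorem, with the same noise parameters, without shifting any noise. We write the probability of a monitoring phase exactly, as the expectation of a single exponential. Its privacy then follows from one estimate: a maximum moves no more than its arguments do. The identity relies on the logistic form of the algorithm's inclusion test.

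## I. Introduction

Many monitoring tasks ask whether a function of several distributed data streams has crossed a threshold. The safe-zone method replaces this global question with local ones. Each node checks that its statistics lie in an assigned region, and contacts a coordinator when they do not. Friedman et al. [1] made the method private by perturbing the radius of the region, the inclusion test, and the vectors sent to the coordinator. Their main result [1, Theorem 5.5] is that the node's entire output is ε-differentially private.

The difficulty lies in a run of silent rounds that ends with a report. To preserve the silent rounds on an adjacent stream one would enlarge the radius, and to preserve the report one would shrink it. The usual argument enlarges the radius, checks that the silent rounds survive, and charges the noise in the last test for both the change of input and the enlargement.

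We remove this conflict before comparing any streams. In a logistic test, the probability of failing is the probability of passing times an exponential weight. A run that ends with a report can therefore be counted as a *fully silent* run with a weight attached. The radius noise is a difference of exponential variables, so the weight is absorbed in one elementary integral. This paper contributes the following:

- An exact formula for the probability of a phase, covering both phases that end with a report and phases that do not (Lemma 5.1).
- A self-contained proof of the privacy theorem from this formula (Theorem 5.2). The coordinator may choose zones and interrupt the node adaptively. As in [1], each report must trigger a recovery, and Example 5.1 shows that this requirement cannot simply be dropped.

Section II reviews earlier proofs and the ideas we borrow. Sections III and IV give the model and the algorithm. Section V contains the proof, Section VI compares it with the simplest earlier one we know, and Section VII concludes.

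## II. Related Work

The algorithm of [1] is an instance of the sparse vector technique, introduced by Dwork et al. [2], and its original analysis adapts an argument from [3]. Dwork and Roth [4, Theorem 3.23] analyzed the technique by summarizing the silent rounds in one maximum and then shifting two noise variables. We take the use of a maximum from their proof. Lyu et al. [5] gave the simplest proof known to us, which shifts the threshold inside an integral and bounds three factors. Barthe et al. [6] expressed the shifts as an approximate coupling. Zhu and Wang [7] and Liu et al. [8] extended the analysis to wider families of noise.

Closest in spirit is the work of Durfee [9, Lemmas 3.2 and 3.3], who derived privacy from a closed formula for the output probabilities. That formula needs Gumbel noise of equal scale on the threshold and the queries, so it does not apply to the algorithm of [1]. It is also known that exponential noise can replace Laplace noise in the technique [9], [10]. Ding et al. [11] used the exponential tail to pass between noisy comparisons and exponential weights in private selection.

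Writing the probability of a pattern of binary responses as that of a constant pattern times a product of odds is a classical device in item response theory. It appears in Cressie and Holland's treatment of the Rasch model [12] and in Holland's Dutch identity [13]. Our contribution is to combine this device with the maximum and the exponential integral into a privacy proof. We are not aware of an earlier proof that does so. The argument below assumes none of the results cited here.

## III. Scenario and Goals

We consider one node, which reads a stream $S$ in rounds $t=0,1,\dots,N$, where $N$ is arbitrary. From the prefix $S(t)$ available in round $t$ it computes a vector $\vec v(t)=g(S(t))\in\mathbb R^d$. Its output consists of the rounds in which it reports a breach and the noisy vectors it sends.

### A. Threat Model

The adversary sees the node's output and controls the coordinator and all other nodes. It may choose safe zones and request recoveries by any randomized rule based on what it has seen. It has no other access to the node's stream or coins.

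*Every report is followed by a recovery in the same round.* The coordinator of [1, Algorithm 5] behaves this way, and the proof in [1] considers only outputs of this form. A node can enforce the rule against any coordinator by treating its own report as a recovery request.

### B. Privacy Goals

*Definition 3.1 (Differential Privacy [3], [14]):* Two streams are *adjacent*, written $S\approx S'$, if one is obtained from the other by replacing a single element. An algorithm is *ε-differentially private* if, for all $S\approx S'$ and all measurable sets $\mathcal O$ of outputs,
$$\Pr[Alg(S)\in\mathcal O]\le e^{\epsilon}\Pr[Alg(S')\in\mathcal O].$$

Let $\Delta_1,\Delta_2\in(0,\infty)$ be the $L_1$- and $L_2$-sensitivities of $g$. Primes will mark quantities computed from $S'$. Thus, for $S\approx S'$ and every $t$,
$$\|\vec v(t)-\vec v\,'(t)\|_1\le\Delta_1,\qquad \|\vec v(t)-\vec v\,'(t)\|_2\le\Delta_2. \tag{1}$$

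## IV. Background

### A. Laplace Noise

The distribution $\mathrm{Laplace}(\beta)$ has density $e^{-|y|/\beta}/(2\beta)$. If $X$ and $Y$ are independent with density $2e^{-2x}$ on $[0,\infty)$, then $X-Y\sim\mathrm{Laplace}(1/2)$. Indeed, $X-Y$ is symmetric, and its density at $y\ge0$ is $\int_0^\infty 4e^{-2(y+x)}e^{-2x}\,dx=e^{-2y}$.

### B. The Monitoring Algorithm

Given $\epsilon>0$ and an integer bound $b\ge1$ on the number of recoveries, put
$$\eta=\frac{\epsilon}{6b},\qquad \theta=\frac{\eta}{\Delta_2},\qquad \lambda=\frac{\epsilon}{3(b+1)\Delta_1}.$$
To *release* in round $t$ is to send $\vec o(t)=\vec v(t)+\mathrm{Laplace}(1/\lambda)^d$. The following procedure combines Algorithms 1, 3 and 4 of [1]. All its random draws are independent.

**Algorithm 1 (local monitoring).** Release in round 0. Then run $b$ *phases* as follows, stopping early if the stream ends.

1. Receive a safe zone with center $\vec c$ and radius $r$. Draw $\alpha\sim\mathrm{Laplace}(3b\Delta_2/\epsilon)$.
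2. In each subsequent round $t$:
   - Set $z_t=\theta\,(r+\alpha-\|\vec v(t)-\vec c\|_2)$ and $p_t=e^{z_t}/(1+e^{z_t})$.
   - Draw $u_t$ uniformly from $(0,1)$. The test *passes* if $u_t\le p_t$. Otherwise it *fails*, and the node reports a breach.
   - If a recovery is requested, as it is after every report, release and end the phase.

Our $z_t$ is the quantity $2\mu$ of [1, Algorithm 4].

## V. Privacy Without Shifting the Noise

### A. The Probability of a Phase

Fix a safe zone and $n\ge1$ consecutive rounds that share one draw of $\alpha$, and number these rounds $1,\dots,n$. Let $P_0$ be the probability that all $n$ tests pass, and $P_1$ the probability that only the last one fails.

Since $\theta\alpha\sim\mathrm{Laplace}(1/2)$, we may generate it as $X-Y$, with $X$ and $Y$ as in Section IV-A. Define
$$s_t=\theta\,(\|\vec v(t)-\vec c\|_2-r),\qquad M=\max\Big\{0,\ \max_{1\le t\le n}\Big(s_t+Y+\ln\frac{u_t}{1-u_t}\Big)\Big\}.$$
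The stream enters only through the *scores* $s_t$.

*Lemma 5.1:* For $a\in\{0,1\}$,
$$P_a=\frac{2}{2+a}\;\mathbb E\,\exp\big(a(s_n+Y)-(2+a)M\big). \tag{2}$$

*Proof:* We have $z_t=X-Y-s_t$, and test $t$ passes exactly when $\ln\frac{u_t}{1-u_t}\le z_t$. As $X\ge0$, all $n$ tests pass exactly when $X\ge M$. Given $X$ and $Y$, this event has probability $p_1\cdots p_n$. A failure in round $n$ replaces the factor $p_n$ with $1-p_n=e^{-z_n}p_n$. Hence
$$P_a=\mathbb E\big[e^{-az_n}\,p_1\cdots p_n\big]=\mathbb E\big[e^{a(s_n+Y)}\,e^{-aX}\,\mathbf 1\{X\ge M\}\big].$$
The variable $X$ is independent of $(Y,M)$, and $M\ge0$. Integrating out $X$ gives (2), because
$$\int_M^\infty e^{-ax}\cdot2e^{-2x}\,dx=\frac{2}{2+a}\,e^{-(2+a)M}.\qquad■$$

### B. Privacy Guarantees

*Theorem 5.2 ([1, Theorem 5.5]):* Algorithm 1, in which every report triggers a recovery, is ε-differentially private for every stream length and every adaptive coordinator.

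*Proof:* Let $S\approx S'$.

**One phase.** By (1) and the triangle inequality, $|s_t-s_t'|\le\eta$ for all $t$. For the same values of $Y,u_1,\dots,u_n$ we therefore have $|M-M'|\le\eta$. The exponent in (2) thus changes by at most $a\eta+(2+a)\eta\le4\eta$, so
$$P_a\le e^{4\eta}P_a'. \tag{3}$$

**The whole output.** Fix the adversary's coins. It suffices to prove the inequality for each fixed choice and then average. An output $O$ now determines all the coordinator's messages. It therefore determines the set $R$ of release rounds, and the zone, rounds and test results of each phase. Whether $O$ is consistent with the protocol does not depend on the stream, and inconsistent outputs never occur.

A consistent $O$ has $|R|\le b+1$ and at most $b$ nonempty phases. In each phase only the last test can fail. A phase that is interrupted by the coordinator or by the end of the stream, with no report, is the case $a=0$.

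By induction on the rounds, the node produces $O$ exactly when each phase gives its prescribed test results and each release takes its prescribed value. These conditions involve disjoint sets of independent draws. With respect to counting measure on the report and release rounds, and Lebesgue measure on the released vectors, the density of $O$ is therefore
$$\prod_j P^{(j)}\ \cdot\ \prod_{t\in R}\Big(\frac\lambda2\Big)^{d}e^{-\lambda\|\vec o(t)-\vec v(t)\|_1},$$
where $P^{(j)}$ is the probability (2) for phase $j$. By (3) and (1), the density under $S$ is at most the density under $S'$ times
$$\exp\big(4b\eta+(b+1)\lambda\Delta_1\big)=\exp\Big(\frac{2\epsilon}3+\frac\epsilon3\Big)=e^\epsilon.$$
Integrating over $O\in\mathcal O$ completes the proof. ■

The next example is not part of the proof. It explains why the protocol's recovery rule appears in the statement.

*Example 5.1:* Suppose the coordinator could ignore reports while the node kept testing. Let the stream consist of bits, with first bit $q$, and let $g(S(t))=(q+t)\bmod 2$. Then $\Delta_1=\Delta_2=1$ and $\theta=\eta$. Take center and radius $0$, and consider the event that among rounds $1,\dots,2k$ the node reports exactly in the odd ones. Given $\alpha$, its probability is
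$$\prod_{t\text{ odd}}e^{-z_t}\cdot\prod_{t=1}^{2k}p_t.$$
Changing $q$ from $1$ to $0$ multiplies the first product by $e^{k\eta}$ and only permutes the factors of the second. The probabilities of the event on the two streams thus have ratio $e^{k\eta}$, which exceeds $e^\epsilon$ once $k>6b$.

## VI. Comparison with Earlier Proofs

The natural benchmark is the argument of Lyu et al. [5], adapted to Algorithm 1. It assembles phases and releases as we do, so the comparison concerns (3). With $\rho(y)=e^{-2|y|}$ and $\sigma(z)=e^z/(1+e^z)$, that argument starts from
$$P_1=\int\rho(y)\,\Big(\prod_{t<n}\sigma(y-s_t)\Big)\,\sigma(s_n-y)\,dy.$$
It chooses the shift $y\mapsto y+\eta$, proves the three estimates
$$
\begin{aligned}
\rho(y)&\le e^{2\eta}\rho(y+\eta),\\
\sigma(y-s_t)&\le\sigma(y+\eta-s_t'),\\
\sigma(s_n-y)&\le e^{2\eta}\sigma(s_n'-y-\eta),
\end{aligned}
$$
and changes variables. Each estimate has its own justification: a density ratio, monotonicity, and a logistic tail ratio at twice the sensitivity. All three must use the same shift, although the last would favor the opposite one. Lyu et al. trace several published errors to bounding the silent and reporting factors separately, which overlooks this constraint [5, Section 3.2].

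The proof in Section V has no such constraint to meet. Lemma 5.1 consists of equalities about a single stream. The adjacent stream enters only afterwards, with the same random variables, and the bound $|M-M'|\le\eta$ takes the place of the three estimates and the change of variables. The benchmark is already short, so the saving lies in the number of estimates and their interdependence more than in the number of lines.

The formula also gives a known refinement by inspection. If all scores move in the same direction, the terms $as_n$ and $-(2+a)M$ in (2) move in opposite directions, so $4\eta$ improves to $3\eta$. The corresponding result for monotonic queries in [5, Section 4.3] takes a further proof with two cases.

## VII. Discussion and Future Work

We derived the privacy theorem of [1] from an exact formula for the probability of a phase. The shape of the safe zone entered only through the bound $|s_t-s'_t|\le\eta$. The proof therefore applies unchanged if $\|\vec v-\vec c\|_2-r$ is replaced by any function of $\vec v$ that is 1-Lipschitz in the Euclidean norm, such as the signed distance to a polytope.

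The identity $1-p_t=e^{-z_t}p_t$ is particular to the logistic test that [1] uses. The shifting proofs remain more general, since they also cover tests with Laplace noise. We leave open whether those tests admit an equally simple exact formula.
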